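# The Worst-Case Price of Uncertainty in Peak-Minimizing EV Charging with Interval Predictions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhao, Lin and Chen showed how to compute the optimal competitive ratio for peak-minimizing EV charging once a set of interval predictions is given. We ask how large this "price of uncertainty" can be when only the accuracy of the predictions is specified. We assume that the intervals are correct and that the net background demand is nonnegative. For day-ahead predictions of any relative error, optionally followed by exact intra-day predictions, we determine the worst-case ratio in the limit of many time-slots. It is given by a pantograph equation, and it is an upper bound for every finite horizon. With day-ahead error $\pm\epsilon$ and no intra-day prediction, it equals $1+\epsilon+\epsilon^3/6+O(\epsilon^4)$. As the predictions become useless, it approaches the classical ratio $e$, but only at an inverse-square-logarithmic rate, whose constant we find. For any number of inexact intra-day predictions, we show that one weighted average of the errors determines the ratio up to a third-order term, and exactly when predictions are exact over a long enough lead time. Finally, when the EV demand is known and any intra-day predictions are exact, we obtain a closed form for every horizon, which never exceeds $e/(e-1)$.**

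## I. Introduction

An aggregator that charges electric vehicles (EVs) often pays for the peak of the power that it draws from the grid. It can lower this peak by deferring charging jobs, but it must do so before it knows the future demand. The resulting loss is measured by the competitive ratio, i.e., the worst-case ratio between the online peak and the offline optimal peak.

Two kinds of results are known. Without predictions, the optimal ratio over long horizons is $e$. This was proved by Bansal, Kimbrel and Pruhs [2], and again by Devanur et al. [3] in the language of machine minimization. With predictions, the optimal ratio is known as the value of an optimization problem. Zhao, Lin and Chen obtained such a problem for a model in which a fraction of the demand is reserved in advance [4]. They then did so for the 2-level increasing precision model (2-IPM), in which day-ahead intervals are refined by intra-day intervals [1]. Mo et al. [5] obtained a similar result for energy storage. These methods return one number for each set of parameters. To our knowledge, no formula connecting the ratio $1$ of perfect predictions to the ratio $e$ has been found.

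The experiments in [1] suggest a question. They show that, for one day of Belgian data, the price of uncertainty under 2-IPM is lower than the price computed from the relative error alone. *Which predicted load is the worst one, and what does it cost?* The answer is the best guarantee that can be given for a prediction service of known accuracy before any of its predictions has been seen.

The difficulty is that the worst load must balance two effects. Demand that arrives close to its deadline is discovered late, which hurts the aggregator. However, such demand also creates a high peak in the prediction itself, which allows the aggregator to charge faster from the start.

We make three contributions, all for correct predictions and nonnegative net demand. First, we resolve this trade-off when the day-ahead lower bound is at least a fraction $p$ of the upper bound, and exact intra-day predictions arrive a fraction $\lambda\ge0$ of the horizon ahead (Theorem 2). The limiting worst-case ratio and a worst load are built from the equation $f'(u)=-f((1-p)u)$. As $p+\lambda\to0$, this ratio is
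$$e-(1+o(1))\frac{e\pi^2}{2\ln^2(p+\lambda)}.$$
Like [2], [3], our upper bound assigns to each instant one interval on which the offline peak is tested. The new step is to find the optimal assignment under predictions, together with a load that matches it.

Second, we allow the error to be any nondecreasing function of the lead time, and determine the worst-case ratio up to an explicit third-order term (Theorem 10). Third, for the predictions of Theorem 2, we solve the case in which only the background demand is uncertain (Theorem 11).

Section II gives the model. Section III proves the main theorem, and Section IV contains the other two results. Section V evaluates the formulas, and Section VI concludes.

## II. System Model

We use the model of [1]. There are $T\ge2$ time-slots. The EV demand with arrival time $i$ and deadline $j\ge i$ is $a_{i,j}\ge0$, and charging rates are not limited. The background demand minus the renewable supply in slot $t$ is $b_t$. We assume throughout that $b_t\ge0$ (see Remark 1). Let $\mathbf x(t)=(a_{t,t},\dots,a_{t,T},b_t)$. Inequalities between vectors are component-wise.

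### A. Model for Prediction Accuracy

A prediction model $Y$ specifies a set $\mathcal Z_Y$ of realizations. A realization $Z$ lists all demands and predictions. The part revealed by slot $t$ is $Z_t$, and it includes $\mathbf x(1),\dots,\mathbf x(t)$.

Let $\mathbf q=(q_1,\dots,q_{T-1})$ with $0\le q_1\le\dots\le q_{T-1}\le1$, and put $q_k=0$ for $k\le0$. We say that $Y$ has *error profile* $\mathbf q$ if, for all $Z,Z'\in\mathcal Z_Y$ and all slots $s,t$,
$$Z'_t=Z_t\quad\Longrightarrow\quad \mathbf x'(s)\ge(1-q_{s-t})\,\mathbf x(s).\tag{1}$$
Thus, at most a fraction $q_k$ of a demand is in doubt $k$ slots before it arrives.

In a 2-IPM, $\mathbf x(t)$ lies in a day-ahead interval $[\underline{\mathbf x}(t),\overline{\mathbf x}(t)]$. In slot $\max\{1,t-L\}$, a sub-interval containing $\mathbf x(t)$, of width at most $W(t)$, is announced. Suppose that $\underline{\mathbf x}(t)\ge p\,\overline{\mathbf x}(t)$, and write $q=1-p$. A day-ahead error of $\pm\epsilon$ corresponds to $q=2\epsilon/(1+\epsilon)$. If $W=0$, the model has the *step profile*
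$$q_k=0\quad(k\le L),\qquad q_k=q\quad(k>L).\tag{2}$$
The case $L=0$ means that there is no intra-day prediction. For general $W$, (1) holds if $q_1,\dots,q_L$ equal the largest component of $W(t)/(\underline{\mathbf x}(t)+W(t))$ over all $t$, with $0/0=0$.

### B. Objective

For an interval $J$ of slots, let $D_J(Z)$ be the total demand that both arrives and is due in $J$, including the $b_t$. We use two facts from [1, Lemmas 1 and 2]. Procurements $E_t\ge0$ are feasible if and only if $\sum_{t\in J}E_t\ge D_J$ for all $J$. The offline optimal peak is $E^*_{\rm off}(Z)=\max_JD_J(Z)/|J|$.

Let $E^{pe}_t(Z_t)=\inf\{E^*_{\rm off}(Z'):Z'\in\mathcal Z_Y,\ Z'_t=Z_t\}$. An $\eta$-competitive algorithm must choose $E_t\le\eta E^{pe}_t$. Conversely, the Estimated Peak Scaling (EPS) algorithm $E_t=\eta E_t^{pe}$ is $\eta$-competitive whenever it is feasible. Hence, as shown in [1], the optimal competitive ratio is
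$$\eta^*_Y=\sup_{Z,J:\,D_J(Z)>0}\ \frac{D_J(Z)}{\sum_{t\in J}E^{pe}_t(Z_t)}.\tag{3}$$
This argument does not depend on the form of $\mathcal Z_Y$.

We define the *worst-case price of uncertainty* $C(\mathbf q)$ as the supremum of $\eta_Y^*$ over all models with profile $\mathbf q$. For the step profile we write $C_T(q,L)$. The next lemma removes the deadlines from the problem.

*Lemma 1:* For $n\le T$ and a nonzero $d\in\mathbb R^n_+$, let
$$P_k(d)=\max_{1\le m\le n}\frac1m\sum_{j=1}^m(1-q_{k-j})d_j .$$
Then
$$\frac1{C(\mathbf q)}=\inf_{n\le T,\ d}\ \frac{\sum_{k=1}^nP_k(d)}{\sum_{j=1}^n d_j}.\tag{4}$$
For the step profile, the supremum defining $C_T(q,L)$ is unchanged if it is restricted to 2-IPMs.

*Proof:* See Appendix A. ■

Here slots are numbered backwards from a common deadline, and $d_j$ is the demand that arrives in the $j$-th slot from the end.

*Remark 1:* The assumption $b_t\ge0$ is needed. Let $L=0$, $a_{1,T}=1$ and $b_T\in[-1,-p]$, with no other demand. Then $E^{pe}_t=0$ for $t<T$. If $b_T=-p$, the last slot must procure $q$, while the offline peak is $q/T$. With a renewable surplus, the ratio can therefore be $T$ for every $q>0$.

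### C. A Motivating Example

Take constant arrivals, i.e., $n=T$ and $d_j=1$. Since $1-q_{k-j}$ is nondecreasing in $j$, the maximum in $P_k(d)$ is at $m=T$. Summing over $k$ gives
$$\frac1{C(\mathbf q)}\le1-\kappa,\qquad \kappa=\frac1{T^2}\sum_{k=1}^{T-1}(T-k)q_k.\tag{5}$$
For day-ahead error $\pm\epsilon$, $L=0$ and $T\to\infty$, the resulting ratio is $1+\epsilon$. This agrees with the value $1.2$ reported in [1] for the relative model at $\epsilon=0.2$. However, $1+\epsilon$ never exceeds $2$, whereas the ratio without predictions is $e$. Constant arrivals therefore cannot always be the worst load.

## III. The Exact Worst-Case Price of Uncertainty

In this section $0<q<1$, $p=1-q$ and $0\le\lambda<1$. For $u,w\ge0$, define
$$f_w(u)=1+\sum_{k\ge1}\frac{(-1)^kq^{k(k-1)/2}}{k!}\Big[(u-q^{1-k}w)^+\Big]^k .$$
This function is continuous in $(u,w)$, and the sum is finite when $w>0$. We have $f_w(u)=1$ for $u\le w$. For $u>w$, term-wise differentiation gives
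$$\partial_uf_w(u)=-f_w(qu),\qquad \partial_wf_w(u)=f_{w/q}(u).\tag{6}$$
The first identity is a pantograph equation [6], and $f_0(-u)$ is the deformed exponential function [7]. The first identity will produce the worst load, and the second will produce the test intervals.

Call $(u,w)$ *admissible* if $f_w\ge p$ on $[0,qu]$. In that case, by (6), $f_w$ is nonincreasing on $[0,u]$ and strictly decreasing on $[w,u]$. Let
$$\Phi(u,w)=f_w(u)+\lambda\big(1-f_w(qu)\big),$$
$$U^*=\min\{u:\ \Phi(u,w)\le0\text{ for some admissible }(u,w)\},\tag{7}$$
$$c(q,\lambda)=\frac1{p\,U^*}.$$

*Theorem 2:* Let $0\le L<T$ and $\lambda=L/T$. Then
$$\frac{c(q,\lambda)}{1+q/(pT)}\le C_T(q,L)\le c(q,\lambda).$$

*Remark 2:* It follows that EPS with the fixed factor $c(q,\lambda)$ is feasible for every prediction of the given accuracy, so (3) need not be solved each day. In a 2-IPM, $E^{pe}_t$ is just the offline peak with all unrevealed demand set to its current lower bound.

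### A. A Continuous Problem

Let $\mathcal F$ be the set of nondecreasing Lipschitz functions $F$ on $[0,1]$ with $F(0)=0<F(1)$. We view $F(x)$ as the demand that arrives within time $x$ of the deadline. Define
$$M_F=\sup_{0<x\le1}\frac{F(x)}x,\qquad P_F(y)=\sup_{0<x\le1}\frac{F(x)-qF(\min\{x,y\})}{x}.$$
The function $P_F$ is nonincreasing, with $P_F(0)=M_F$ and $P_F(1)=pM_F$. Let
$$I(F)=\lambda M_F+\int_0^{1-\lambda}P_F(y)\,dy,\qquad V=\inf_{F\in\mathcal F}\frac{I(F)}{F(1)}.$$

*Lemma 3:* If $\lambda=L/T$, then $V\le1/C_T(q,L)\le\big(1+q/(pT)\big)V$.

*Proof:* See Appendix B. ■

It remains to prove that $V=pU^*$. We need a comparison principle.

*Lemma 4:* Let $v>w\ge0$. If $f_w>0$ on $[0,u_1)$, then $f_v/f_w$ is nondecreasing there. In particular, if $(u,w)$ is admissible, then so is $(u,v)$.

*Proof:* See Appendix C. ■

Given $U>0$ and $0\le\theta<1$, define
$$z_\theta(v)=\begin{cases}f_v(U)-\theta f_v(qU),&0\le v\le U,\\ 1,&v>U.\end{cases}$$
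This function is Lipschitz on $[0,U]$, and $z_\theta(U)=1-\theta$. By (6),
$$z_\theta'(v)=z_\theta(v/q)\qquad\text{for }0\le v<U,\ v\ne qU.\tag{8}$$

Consider a triple $(U,w,\theta)$ with $(U,w)$ admissible, $w<qU$ and $\lambda\le\theta<1$. Write $v_0=w/q$. We call the triple *balanced* if
$$z_\theta(v_0)=0,\qquad\Phi(U,w)=0,\qquad(\theta-\lambda)\big(f_w(qU)-p\big)=0.\tag{9}$$
The last two conditions imply
$$-z_\theta(w)=\lambda+(\theta-\lambda)p.\tag{10}$$

*Lemma 5:* (a) The minimum in (7) is attained, and there is a balanced triple with $U=U^*$. (b) For every balanced triple, $z_\theta$ increases strictly from $0$ to $1-\theta$ on $[v_0,U]$.

*Proof:* See Appendix D. ■

### B. Upper Bound on the Ratio

*Lemma 6:* If $(U,w,\theta)$ is balanced, then $I(F)\ge pU\,F(1)$ for all $F\in\mathcal F$.

*Proof:* Write $z=z_\theta$. For $v\in(v_0,U)$, we test $P_F$ at $y=z(v)$ with $x=z(v/q)\ge y$. By (8), for almost every such $v$,
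$$P_F(z(v))\,z'(v)\ge F(z(v/q))-qF(z(v)).\tag{11}$$
After integration, the right-hand side telescopes:
$$\begin{aligned}\int_0^{1-\theta}P_F(y)\,dy&\ge q\int_{v_0/q}^{U/q}F(z(v))\,dv-q\int_{v_0}^{U}F(z(v))\,dv\\&=pU\,F(1)-q\int_{v_0}^{v_0/q}F(z(v))\,dv.\end{aligned}$$
Using $F(x)\le M_Fx$, then (8) and (10), we get
$$q\int_{v_0}^{v_0/q}F(z(v))\,dv\le M_F\int_w^{v_0}z(v/q)\,dv=M_F\big(\lambda+(\theta-\lambda)p\big).\tag{12}$$
Since $P_F\ge pM_F$, the remaining part of $I(F)$ satisfies
$$\lambda M_F+\int_{1-\theta}^{1-\lambda}P_F(y)\,dy\ge M_F\big(\lambda+(\theta-\lambda)p\big).\tag{13}$$
Adding the two parts proves the lemma. ■

### C. The Worst Load

*Lemma 7:* If $(U,w,\theta)$ is balanced, then $I(F)=pU\,F(1)$ for some concave $F\in\mathcal F$.

*Proof:* We make (11)–(13) tight. Let $\rho(v)=f_w(qv)$ on $[0,U]$. This function is nonincreasing, takes values in $[p,1]$, and equals $1$ on $[0,v_0]$. For $v>v_0$, (6) gives $\rho'(v)=-q\rho(qv)$. Define $F$ by $F(0)=0$ and
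$$F'(z(v))=\rho(qv)\quad(v_0\le v\le U),\qquad F'(x)=\rho(qU)\quad(1-\theta\le x\le1).$$
By Lemma 5(b), $F$ is well defined and concave, and $M_F=F'(0)=1$. Moreover, $F(x)=x$ on $[0,z(v_0/q)]$. (If $v_0/q>U$, then $F'\equiv1$.) Hence (12) is tight.

For $v\in[v_0,U]$, let
$$G(v)=F(z(v/q))-\rho(v)\,z(v/q).$$
If $v\le qU$, then $F'(z(v/q))=\rho(v)$. If $v>qU$, then $z(v/q)=1$ and $F'\ge\rho(v)$ everywhere. In both cases, concavity gives
$$G(v)=\max_{0\le x\le1}\{F(x)-\rho(v)x\}.$$
In particular, $G$ is continuous. The same two cases show that, except at finitely many points,
$$G'(v)=-\rho'(v)z(v/q)=q\rho(qv)z'(v)=\frac{d}{dv}\,qF(z(v)).$$
Since $G(v_0)=0$, we conclude that $G(v)=qF(z(v))$.

Now let $y=z(v)$ with $v>v_0$. For $x\ge y$, we have $(F(x)-qF(y))/x\le\rho(v)$, with equality at $x=z(v/q)$. For $x<y$, we have $pF(x)/x\le p\le\rho(v)$. Thus $P_F(z(v))=\rho(v)$, and (11) is tight.

Finally, if $\theta>\lambda$, then (9) gives $P_F(1-\theta)=\rho(U)=p$. Hence $P_F=p$ on $[1-\theta,1]$, and (13) is tight. ■

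*Proof of Theorem 2:* Lemmas 5–7 give $V=pU^*$, and Lemma 3 completes the proof. ■

### D. Accurate and Poor Predictions

Lemmas 6 and 7 show that *every* balanced triple satisfies $V=pU$. For moderate errors, such a triple can be written down explicitly.

*Corollary 8:* For $0<s\le2/5$,
$$q=\frac{4s(6-3s-s^2)}{3(4-s^4)}\quad\Longrightarrow\quad c(q,0)=\frac1{1-s+s^2/2}.$$
This covers all $q\in(0,0.62]$. For $q=2\epsilon/(1+\epsilon)$ and $\epsilon\to0$,
$$c(q,0)=1+\epsilon+\epsilon^3/6+O(\epsilon^4).$$

*Proof:* See Appendix E. ■

At the other extreme, the ratio approaches $e$ very slowly.

*Theorem 9:* As $p+\lambda\to0$ with $p>0$,
$$c(q,\lambda)=e-(1+o(1))\frac{e\pi^2}{2\ln^2(p+\lambda)}.$$

*Proof:* See Appendix F. ■

Thus, to leading order, knowing a small fraction of all future demand is worth as much as knowing all the demand over the same fraction of the horizon.

## IV. General Profiles and Known EV Demand

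### A. Inexact Intra-Day Predictions

We next show that the bound (5) is tight up to third order in the errors, for every profile.

*Theorem 10:* Let $\mathbf q$ be any profile, let $q=q_{T-1}$, and let $\kappa$ be as in (5). Let $0\le\delta<1$ and
$$\gamma=\frac{\delta q^2}{24(1-\delta)}.$$
If $q_k\le\delta$ for all lead times $k<(\kappa+\gamma)T$, then
$$1-\kappa-\gamma\le\frac1{C(\mathbf q)}\le1-\kappa .$$
In particular, $\delta=q$ is allowed whenever $q<1$. If $q_k=0$ for all $k<\kappa T$, then $C(\mathbf q)=1/(1-\kappa)$.

*Proof:* By (5), only the left inequality remains, and we may assume $\kappa+\gamma<1$. Fix $n$ and $d$ in (4), and put
$$S_m=\sum_{j\le m}d_j,\qquad M=\max_m\frac{S_m}m,\qquad H_k=\sum_{j<k}q_{k-j}d_j .$$
Then
$$P_k\ge\frac{S_m-H_k}m\ \text{ for all }m,\qquad\sum_{k=1}^nH_k=\sum_{m=1}^{n}q_{n-m}S_m.\tag{14}$$

Let $\kappa_n=n^{-2}\sum_{k=1}^{n-1}(n-k)q_k$. For a step of height one after lead time $L$, this equals $\frac12(1-\frac Ln)^+(1-\frac{L+1}n)^+$, which is nondecreasing in $n$. Every profile is a nonnegative combination of such steps, so $\kappa_n\le\kappa$.

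For $y\in(0,n]$, write $P(y)=P_{\lceil y\rceil}$ and $H(y)=H_{\lceil y\rceil}$. Split $(0,n]$ into consecutive intervals $A_1,A_2,A_3$ of lengths $n\kappa_n$, $n\gamma$ and $n(1-\kappa_n-\gamma)$. On $A_1\cup A_2$ we have $\lceil y\rceil-1<(\kappa+\gamma)T$. Hence, on this set,
$$P(y)\ge(1-\delta)M,\qquad H(y)\le\delta My.\tag{15}$$

Let $\psi_m=\frac1n\sum_{i\le m}i\,q_{n-i}$, so that $\psi_n=n\kappa_n$. For $y\in A_1$, let $m(y)$ be the least $m$ with $\psi_m\ge y$. By (14),
$$\int_{A_1}\frac{S_{m(y)}}{m(y)}\,dy=\frac1n\int_0^nH(y)\,dy .$$
We bound $P$ by (14) with $m=m(y)$ on $A_1$, by (15) on $A_2$, and by (14) with $m=n$ on $A_3$. This gives
$$\sum_kP_k\ge(1-\kappa_n-\gamma)S_n+n\gamma(1-\delta)M-\int_{A_1}H(y)\Big(\frac1{m(y)}-\frac1n\Big)dy .$$
Now $\psi_m\le\bar\psi_m:=qm(m+1)/(2n)$, and replacing $\psi$ by $\bar\psi$ can only decrease $m(y)$. By (15), the last integral is therefore at most
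$$\delta M\sum_{m=1}^n\frac{\bar\psi_m^2-\bar\psi_{m-1}^2}2\Big(\frac1m-\frac1n\Big)=\frac{\delta Mq^2}{2n^3}\sum_{m=1}^nm^2(n-m)\le\frac{\delta Mq^2n}{24}.$$
The last expression equals $n\gamma(1-\delta)M$. Hence $\sum_kP_k\ge(1-\kappa-\gamma)S_n$. ■

*Remark 3:* Up to the term $\gamma$, the values of different intra-day predictions add: reducing $q_k$ by $\Delta$ increases $1/C$ by $\Delta(T-k)/T^2$. For the step profile, $\kappa=q(T-L)(T-L-1)/(2T^2)$, and the formula $1/(1-\kappa)$ is exact once $L+1\ge\kappa T$. Even with no day-ahead information ($q=1$), it suffices that $L\ge(2-\sqrt3)T$.

### B. Uncertainty in the Background Demand Only

The first experiment in [1] treats the EV demand as known. This restriction lowers the worst case, because a large background demand raises the offline peak as soon as it is revealed.

*Theorem 11:* Let $0<q\le1$ and $0\le L<T$. Among models with the step profile (2) in which all $a_{i,j}$ are known in advance, the largest value of $\eta_Y^*$ is $1/h(T)$, where
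$$h(n)=\frac Ln+\frac{1-(1-q/n)^{n-L}}q .$$
This value is attained by a 2-IPM, and it is at most $q/(1-e^{-q})\le e/(e-1)$.

*Proof:* Fix $Z$ and an interval $J$ of length $n$, and let $D=D_J(Z)$. Let $Q_k$ and $\beta_k$ be the values of $E^{pe}_t$ and $b_t$ in the $k$-th slot from the end of $J$. Testing the offline peak on $J$ gives
$$Q_k\ge\frac1n\Big(D-q\sum_{j<k-L}\beta_j\Big).$$
If $n\le L+1$, then $\sum_kQ_k\ge D$. Otherwise, note that $\beta_j$ is known $L$ slots ahead, so $\beta_j\le Q_{j+L}$. For $k>L$, the sums $\Sigma_k=Q_{L+1}+\dots+Q_k$ therefore satisfy
$$\Sigma_k\ge D/n+(1-q/n)\Sigma_{k-1},\qquad\Sigma_L=0.$$
Solving this recursion, and adding $Q_k\ge D/n$ for $k\le L$, gives $\sum_kQ_k\ge h(n)D$.

With $N=n-L$ and $\mu=qN/n$, we have
$$q(1-h(n))=\mu-1+(1-\mu/N)^N.$$
This is nondecreasing in $\mu\in[0,1]$ and in $N$, and both are nondecreasing in $n$. Hence $1=h(L+1)\ge h(n)\ge h(T)\ge(1-e^{-q})/q$. The upper bounds now follow from (3).

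For the lower bound, let $J$ be the whole horizon, $r=1-q/T$ and $\beta_j=r^{j-1}$. Use the day-ahead intervals $[p\beta_j,\beta_j]$ and a single EV job $a_{1,T}=T-\sum_j\beta_j$. In the $k$-th slot from the end, set all unrevealed demand to its lower bound. The whole horizon then has average demand $r^{(k-L-1)^+}$. No other interval contains the EV job, and no single slot has a larger background demand, because $p\le r^T$. Hence $Q_k=r^{(k-L-1)^+}$. These values sum to $Th(T)$, while $D=T$. ■

For $q=1$ and $L=0$, this value and the geometric instance are the same as in preemptive online makespan scheduling [8].

## V. Numerical Values

Table I evaluates Theorems 10 and 11 for $T=48$ half-hour slots and $\epsilon=0.2$, i.e., $q=1/3$.

**TABLE I. Worst-case price of uncertainty.**

| Exact intra-day prediction | All demand uncertain | EV demand known |
|---|---|---|
| None | 1.195 to 1.199 | 1.172 |
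| 1 hour ahead | 1.176 to 1.180 | 1.157 |
| 6 hours ahead | 1.100 | 1.092 |
| 12 hours ahead | 1.042 | 1.039 |

By Corollary 8, the first entry tends to $c(1/3,0)\approx1.2014$ as the slots become shorter. The day-ahead ratio of $1.16$ reported in [1] for real data is thus not far from the worst case. The other rows assume that every uncertain quantity is predicted intra-day. They should not be compared with the intra-day experiments of [1], whose trace set-up has no intra-day prediction of EV demand.

## VI. Conclusion

For correct predictions and nonnegative net demand, we have determined the limiting worst-case price of uncertainty under day-ahead intervals and exact intra-day predictions, together with a worst load. For general error profiles, we have determined it up to a third-order term.

Two questions remain open. First, we do not have the exact value for general profiles with inexact short-range predictions, where the cancellation in Lemma 6 involves several delays. Second, by Remark 1, a renewable surplus needs a measure of accuracy other than the relative error.

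## Appendix

### A. Proof of Lemma 1

Fix a model with profile $\mathbf q$, a realization $Z$, and an interval $J$ of length $n$. Let $d_j$ be the demand that arrives in the $j$-th slot from the end of $J$ and is due in $J$. Then $\sum_jd_j=D_J$. Let $t$ be the $k$-th slot from the end. By (1), every $Z'$ with $Z'_t=Z_t$ has demand at least $\sum_{j\le m}(1-q_{k-j})d_j$ within the last $m$ slots of $J$. Hence $E^{pe}_t\ge P_k(d)$, and (3) gives "$\ge$" in (4).

Conversely, fix $n$ and $d$. Consider the model in which, in every slot $t$ and for every $s>t$, an interval containing $\mathbf x(s)$ is announced. The intervals are nested, and each lower end is at least $1-q_{s-t}$ times the upper end. This model has profile $\mathbf q$.

Take the realization whose only demands are $a_{n+1-j,n}=d_j$, with intervals $[(1-q_{s-t})\mathbf x(s),\mathbf x(s)]$. In slot $t=n+1-k$, it is still possible that all future demands equal their current lower bounds. That continuation has offline peak $P_k(d)$, so $E_t^{pe}\le P_k(d)$. This gives "$\le$" in (4). For the step profile, the same argument applies to the 2-IPM with day-ahead intervals $[pd_j,d_j]$ and $W=0$. ■

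### B. Proof of Lemma 3

Note that $I(F)=\int_0^1P_F((y-\lambda)^+)\,dy$.

Given $n\le T$ and $d$, let $F(m/n)=\frac1n\sum_{j\le m}d_j$, and interpolate linearly. When $y$ is a grid point, the ratio defining $P_F(y)$ is monotone in $x$ on each cell and constant on the first cell. Its supremum is thus attained at a grid point, and
$$P_k(d)=P_F\big((k-1-L)^+/n\big).$$
Since $P_F$ is nonincreasing and $\lambda\le L/n$, we obtain $\frac1n\sum_kP_k(d)\ge I(F)\ge VF(1)$. Lemma 1 gives the first inequality.

Given $F\in\mathcal F$, take $n=T$ and $d_j=T\big(F(j/T)-F((j-1)/T)\big)$. Then $P_k(d)\le P_F((k-1-L)^+/T)$. A left Riemann sum of a nonincreasing function exceeds the integral by at most the total decrease times the mesh. Hence
$$\frac1T\sum_kP_k(d)\le I(F)+\frac{qM_F}T\le\Big(1+\frac q{pT}\Big)I(F),$$
where we used $I(F)\ge pM_F$. Lemma 1 gives the second inequality. ■

### C. Proof of Lemma 4

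We work within $[0,u_1)$. Let $r=f_v/f_w$. On $[0,v]$ we have $r=1/f_w$, which is nondecreasing. For $u>v$, (6) gives
$$r'(u)=g(u)\big(r(u)-r(qu)\big),\qquad g(u)=f_w(qu)/f_w(u)>0.$$
Suppose that $r$ is nondecreasing on $[0,a]$, where $a\ge v$. On $[a,a/q]$ we have $r(qu)\le r(a)$, so $(r-r(a))'\ge g\,(r-r(a))$. By Gronwall's inequality, $r(u)\ge r(a)\ge r(qu)$ there, and thus $r'\ge0$. Induction over $a=v,v/q,\dots$ proves the first claim. The second follows from $r\ge r(0)=1$. ■

### D. Proof of Lemma 5

(a) The set of admissible pairs with $\Phi\le0$ is closed. It contains $(1/p,q/p)$, and all its points satisfy $w<u$. Hence the minimum is attained at some $(U,w)$.

Call $v$ admissible if $(U,v)$ is. Decreasing $U$ preserves admissibility, so minimality implies $\Phi(U,v)\ge0$ for every admissible $v$. In particular, $\Phi(U,w)=0$. Since $\Phi(U,v)=z_\lambda(v)+\lambda$ on $[0,U]$, the point $w$ minimizes $z_\lambda$ among admissible $v\in[0,U]$. By Lemma 4, all $v\ge w$ are admissible. If $f_w(qU)>p$, then by continuity all $v\ge0$ near $w$ are admissible too.

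Suppose that $w\ge qU$. Then $f_w(qU)=1>p$. Also, since $z_\lambda(U)=1-\lambda>0$, we have $z_\lambda'(v)=z_\lambda(v/q)>0$ for $v$ just below $w$. This contradicts the minimality of $z_\lambda(w)$. Hence $w<qU$, and the right derivative at $w$ gives $z_\lambda(v_0)\ge0$.

Put $\theta=f_{v_0}(U)/f_{v_0}(qU)$. The denominator is at least $p$, so $\theta\ge\lambda$ and $z_\theta(v_0)=0$. Since $f_{v_0}$ decreases strictly on $[v_0,U]$, we have $\theta<1$.

It remains to check the last condition in (9). Suppose that $f_w(qU)>p$. If $w>0$, then $w$ is an interior local minimum, so $z_\lambda(v_0)=0$. If $w=0$, then $0\le z_\lambda(v_0)=z_\lambda(w)=-\lambda$, so again $z_\lambda(v_0)=0$. In both cases $\theta=\lambda$.

(b) We have $f_{v_0}(U)=\theta f_{v_0}(qU)\ge0$. By strict monotonicity, $f_{v_0}>0$ on $[0,U)$. For $v\in(v_0,U]$ and $u<U$, Lemma 4 gives
$$f_v(u)f_{v_0}(qu)\ge f_v(qu)f_{v_0}(u).$$
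Letting $u\to U$ shows that $z_\theta(v)\ge0$. By (8), $z_\theta$ is nondecreasing on $[v_0,U]$. Let $v_1<U$ be its largest zero there. Then $z_\theta=0$ on $[v_0,v_1]$, while (8) shows that $z_\theta$ increases strictly on $[qv_1,U]$. Hence $v_1=v_0$, and the claim follows. ■

### E. Proof of Corollary 8

For $0<s\le2/5$ we have $0<q<1$. Put $B=1-s+s^2/2$, $A=1+s^2/2$, $U=B/p$ and $w=q^2U-qs$. Then
$$U-w=B+qA,\qquad U-w/q=A,\qquad U-w/q^2=s/q .$$
Further, $qB/s\ge(6-3s-s^2)B/3\ge4.64\cdot0.68/3>1$. The inequality $qB>s$ is equivalent to $w>q^3U$. Hence $w>0$, and the series terminate:
$$\begin{aligned}f_w(U)&=1-B-qA+\tfrac q2A^2-\tfrac16s^3=s-\tfrac12s^2-\tfrac16s^3-\tfrac q8(4-s^4)=0,\\ f_w(qU)&=1-qA+\tfrac q2s^2=p,\\ f_{v_0}(U)&=1-A+s^2/(2q)>0 .\end{aligned}$$
On $[0,q^2U]$ we have $f_w\ge1-qs>0$. Thus $f_w$ is nonincreasing on $[0,qU]$, and $(U,w)$ is admissible. As in Appendix D, $\theta=f_{v_0}(U)/f_{v_0}(qU)$ lies in $(0,1)$. The triple is therefore balanced for $\lambda=0$, and $V=B$.

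The value $s=2/5$ gives $q>0.62$, so the stated range follows by continuity. Finally, $f_w(U)=0$ can be written as $B=1-q/2-s^3/6+qs^4/8$. The expansion follows from $1-q/2=1/(1+\epsilon)$ and $s=\epsilon+O(\epsilon^2)$. ■

### F. Proof of Theorem 9

Let $\xi=p+\lambda$. We must show that
$$V=e^{-1}\Big(1+(1+o(1))\frac{\pi^2}{2\ln^2\xi}\Big).$$
Let $P^0_F$ denote $P_F$ with $q$ replaced by $1$. Then $0\le P_F^0\le P_F\le P^0_F+pM_F$.

*1) Lower bound on $V$:* For small $\omega>0$, let
$$\sigma=\omega\cot\omega,\qquad\alpha=\frac{\omega e^{-\sigma}}{\sin\omega}=e^{-1}\Big(1+\frac{\omega^2}2+O(\omega^4)\Big),\qquad N=\frac\pi\omega-4.$$
Let $g(t)$ be the multiple of $e^{\sigma t}\sin\omega t$ with $g(N)=1/2$. It satisfies $g'(t)=\alpha g(t+1)$, so it increases on $[0,N+3]$. As $\omega\to0$, we have $g(N+1)\to3e/8>1$ and $g(1)=O(e^{-\pi/\omega})$. Thus $g\ge1$ on $[N+1,N+2]$, and $g'\ge\alpha$ on $[N,N+1]$.

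Define $\zeta=g$ on $[0,N]$, $\zeta(t)=\frac12+\alpha(t-N)$ on $[N,N+1]$, and $\zeta=1$ on $(N+1,N+2]$. Then $\zeta\le g$, and hence $\zeta'(t)\ge\alpha\zeta(t+1)$ almost everywhere on $[0,N+1]$. Testing $y=\zeta(t)$ with $x=\zeta(t+1)$ gives
$$\int_0^{1/2+\alpha}P_F^0\,dy\ge\alpha\int_0^{N+1}\big[F(\zeta(t+1))-F(\zeta(t))\big]dt\ge\alpha F(1)-\alpha g(1)M_F .$$
For small $\omega$ and $\xi$, we have $\frac12+\alpha\le0.88$ and $\lambda\le0.02$. The rest of $I(F)$ is then at least $\lambda M_F+pM_F/10\ge\xi M_F/10$. Choose $\pi/\omega=\ln(1/\xi)+K$, where the constant $K$ is large enough that $\alpha g(1)\le\xi/10$. Then $V\ge\alpha$, as required.

*2) Upper bound on $V$:* Let $\omega=\pi/\ln(1/\xi)$. Take $F=0$ on $[0,\xi]$, and
$$F(\xi e^t)=\int_0^t\sin^2(\omega r)\,dr\qquad(0\le t\le\pi/\omega).$$
Then $F(1)=\pi/(2\omega)$ and $\xi M_F\le\sup_{t\ge0} e^{-t}\omega^2t^3/3=O(\omega^2)$. Substituting $y=\xi e^t$ and $x=ye^h$ gives
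$$I(F)\le2\xi M_F+\int_0^{\pi/\omega}R(t)\,dt,\qquad R(t)=\sup_{h\ge0}e^{-h}\int_t^{t+h}\sin^2(\omega r)\,dr .$$
Write $\mathsf s=\sin\omega t$ and $\mathsf c=\cos\omega t$. By Taylor's theorem, uniformly in $t$,
$$R(t)=\sup_{h\ge0}e^{-h}\Big[\mathsf s^2h+\omega\,\mathsf{sc}\,h^2+\tfrac13\omega^2(\mathsf c^2-\mathsf s^2)h^3\Big]+O(\omega^3).$$
The function $he^{-h}$ has a unique and nondegenerate maximum at $h=1$. Hence, for small $\tau$, $|\beta_1|\le\tau$ and $|\beta_2|\le\tau^2$,
$$\sup_{h\ge0}e^{-h}(h+\beta_1h^2+\beta_2h^3)=e^{-1}\big(1+\beta_1+\beta_2+\tfrac12\beta_1^2\big)+O(\tau^3).$$
Apply this with $\tau=\omega/\mathsf s$ wherever $\mathsf s\ge K'\omega$, for a large constant $K'$. We obtain
$$eR(t)=\mathsf s^2+\omega\,\mathsf{sc}+\tfrac13\omega^2(\mathsf c^2-\mathsf s^2)+\tfrac12\omega^2\mathsf c^2+O(\omega^3/\mathsf s).$$
The error term integrates to $O(\omega^2\ln(1/\omega))$. The remaining values of $t$ form a set of length $O(1)$, on which both $R$ and the displayed main terms are $O(\omega^2)$. The terms in $\mathsf{sc}$ and $\mathsf c^2-\mathsf s^2$ integrate to zero over $[0,\pi/\omega]$. Therefore
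$$V\le\frac{I(F)}{F(1)}\le e^{-1}\Big(1+\frac{\omega^2}2+o(\omega^2)\Big),$$
which matches the lower bound. ■
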